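# Limits of arrival-blind index policies for shooting problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Red fires at Markovian Blue targets which arrive at random, singly or in raids. Any shot may cost Red her life, and returns are discounted by a factor $\beta$ per unit time. It has been suggested that she loses little by ranking targets by the Gittins indices which would apply if there were no arrivals. We determine the worst case of this heuristic.

With decisions at integer times and a suitable disengagement level, the heuristic secures a fraction $1/(1+\beta)$ of the optimal return. No disengagement rule improves this guarantee. When raids are possible, neither does any other deterministic ranking chosen without knowledge of the arrival process.

Single Poisson arrivals behave differently. An index which gives extra weight to risk secures the fraction $(\sqrt5-1)/2$, provided that it never rises while a target is under fire, as is the case for targets of known type. As $\beta\to1$ this constant is the best possible for deterministic arrival-blind rankings. We also find the exact worst case of the Gittins ranking in continuous time.

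## 1 Introduction

In a shooting problem a defender, *Red*, divides her fire among *Blue* targets so as to maximise the expected value of those she destroys before she is herself killed. For a fixed collection of Blues this is a generalised bandit problem in the sense of Nash (1980), and a policy of the type introduced by Gittins and Jones (1974) is optimal. Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs (2006), henceforth GKMGJ, develop this theory for a Red who may also disengage. The index of a Blue depends only on that Blue and on the discount factor, so it can be tabulated in advance.

If Blues arrive in Poisson streams, an index policy is still optimal. See Whittle (1981) and Weiss (1988). However, the indices now depend on the arrival rates of all the classes. In their Section 4.2, GKMGJ argue that Red will do nearly as well by choosing among the Blues present according to the original indices. They also suggest a model in which whole raids arrive in a Poisson stream.

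Their argument draws on Fay and Glazebrook (1992), the closest earlier work. That paper studies the "no arrivals" heuristic in single-machine scheduling and finds that it performs well when arrivals are rare and when good jobs are plentiful. Glazebrook and Garbe (1999) give instance-dependent suboptimality bounds for priority policies by way of conservation laws. For restless bandits, which are a different extension of the classical model, there are constant-factor guarantees (Guha, Munagala and Shi (2010)) and examples in which index policies fail (Ortner *et al.* (2012)). We know of no earlier determination of the worst case of the no arrivals heuristic, or of the best guarantee available from a ranking which ignores arrivals.

We call such a ranking *arrival-blind*. Red may use her knowledge of the arrival process to decide whether to fire, but the ranking decides at whom. For decisions at integer times we prove the following.

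1. The Gittins ranking, with one explicit disengagement level, secures $1/(1+\beta)$ of the optimal return for all Markovian targets and all raid compositions. Three classes of singly arriving Blues show that the constant is exact, whatever the disengagement rule.
2. If raids are possible, no deterministic arrival-blind ranking has a larger guarantee.
3. If Blues arrive singly, no such ranking guarantees more than $(\sqrt{1+4\beta}-1)/(2\beta)$, which tends to $\kappa=(\sqrt5-1)/2$ as $\beta\to1$. A risk-weighted index guarantees $\kappa$ for every $\beta$, provided that this index cannot rise under fire. All our examples satisfy the proviso.

Section 2 presents the model and the general guarantee. Section 3 contains the examples and the risk-weighted index. Section 4 gives the exact worst case of the Gittins ranking in the continuous-time setting of GKMGJ, and Section 5 is a numerical illustration. The longest proof is in the Appendix.

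## 2 A General Model for a Conflict with Arrivals

Fix $\beta\in(0,1)$. Until Section 4, decisions are taken at times $t=0,1,2,\ldots$.

(i) Each Blue has a state in a countable set. A shot at a Blue in state $x$ has expected return $r(x)$, where $r$ is bounded and non-negative. The shot proves fatal to Red with probability $\theta(x)$. With probability $P(x,x')$ she survives and the Blue moves to $x'$, so that $\sum_{x'}P(x,x')=1-\theta(x)$. Distinct Blues evolve independently.

(ii) A Blue who is not under fire stays present and does not change state. A destroyed Blue enters an absorbing state with $r=\theta=0$ and no longer counts as present.

(iii) Finitely many kinds of *raid*, each a finite collection of Blues in given states, arrive in independent Poisson streams. Just before each decision, including the first, Red receives the batch $\mathcal B$ of Blues generated in one unit of time. We speak of *single arrivals* if every raid consists of one Blue.

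(iv) At each epoch a surviving Red either fires at one Blue or holds her fire. Write $W_t=\beta^t$ if she is alive at $t$, and $W_t=0$ otherwise. Let $r_t$ and $\theta_t$ refer to the shot at $t$, both being zero if she holds fire. The return of a policy is $E\sum_tW_tr_t$, and its supremum is $V$.

Put $m_t=1-\beta+\beta\theta_t$. Telescoping gives, for every policy and stopping time $\tau\le\infty$,

$$E\sum_{t<\tau}W_tm_t=1-EW_\tau ,\tag{1}$$

where $W_\infty=0$. The no arrivals index of GKMGJ is

$$G(x)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}W_tr_t}{E\sum_{t<\tau}W_tm_t},\tag{2}$$

computed for uninterrupted fire at one Blue who starts in state $x$.

Consider first the *closed* problem. It has a finite collection $s$ of Blues, no arrivals, and an option to retire permanently for a payment $w\ge0$. Let $\Phi(s)$ be its value. By (1),

$$\Phi(s)=w+U(s),\qquad U(s)=\sup E\sum_{t<\tau}W_t(r_t-wm_t),$$

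where the supremum is over firing policies and retirement times $\tau\ge0$. We use one known result, Theorem 1 of GKMGJ: *in the closed problem, if some index exceeds $w$, it is optimal to fire at any Blue of largest index.*

For disjoint collections $s$ and $s'$ we have

$$\max\{U(s),U(s')\}\le U(s\cup s')\le U(s)+U(s').\tag{3}$$

Compare the submodularity result of Weber (1992). The first inequality is clear. For the second, take a policy for $s\cup s'$ and run it on $s$ alone, simulating the shots at $s'$ without firing them. Retire if a simulated shot is fatal, and otherwise retire with probability $1-\beta$ after each simulated shot. This randomised policy earns exactly the part of the sum defining $U(s\cup s')$ which comes from $s$. That part is therefore at most $U(s)$, and the same argument applies to $s'$. By (2) and (3), $U(s)=0$ when no index in $s$ exceeds $w$.

Now let $\sigma(w)=EU(\mathcal B)$. This is a non-negative, continuous and non-increasing function of $w$. Hence there is a unique $w\ge0$ with

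$$w=\beta\{w+\sigma(w)\}.\tag{4}$$

Fix this $w$. Let $\mathrm{NA}(w)$ be the policy which fires at a Blue of largest index $G$ if that index exceeds $w$, and holds fire otherwise.

Write $s^+$ for the collection after a shot and $J$ for the indicator that Red survives the shot. When $\mathrm{NA}(w)$ fires,

$$\Phi(s)=r+\beta E\{J\Phi(s^+)\}\le r+\beta E\{J\Phi(s^+\cup\mathcal B)\}.$$

When it holds fire, $\Phi(s)=w=\beta(w+\sigma)\le\beta E\Phi(s\cup\mathcal B)$. Since $\Phi$ is bounded, iteration shows that $\mathrm{NA}(w)$ earns at least $E\Phi(\mathcal B)=w/\beta$.

On the other hand, (3) and (4) show that any shot satisfies

$$r+\beta E[J\{\Phi(s^+\cup\mathcal B)+w\}]\le r+\beta E\{J\Phi(s^+)\}+\beta(\sigma+w)\le\Phi(s)+w .$$

For holding fire we have $\beta E\{\Phi(s\cup\mathcal B)+w\}\le\beta\Phi(s)+w\le\Phi(s)+w$. Iterating again, no policy earns more than $E\Phi(\mathcal B)+w$. We have proved the following.

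**Theorem 1** *In the model (i)–(iv), let $w$ solve (4). Then $\mathrm{NA}(w)$ earns at least $w/\beta$, while $V\le(1+\beta)w/\beta$. In particular, $\mathrm{NA}(w)$ earns at least $V/(1+\beta)$.*

**Comments**

(a) Arrivals enter the policy only through the number $w$, which is computed from closed problems.

(b) Balancing a threshold against the expected surplus above it is a device from the theory of prophet inequalities. See Samuel-Cahn (1984) and Kleinberg and Weinberg (2012). The rare prize used in the next section also comes from that theory. Our benchmark is different: it is an optimal Red who cannot see the future.

## 3 Limits to Arrival-Blind Rankings

A *ranking* is a strict total order $\succ$ on Blues, where a Blue is described by his current state and his law of evolution. It may depend on $\beta$, but not on the arrival process. Any index with a fixed tie-breaking order defines one.

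A policy *follows* $\succ$ if each of its shots is aimed at a highest-ranked Blue present. Its decisions about when to fire are unrestricted. They may depend on the history and on the arrival rates.

The *guarantee* of $\succ$ over a family of problems is the infimum, over those with $V>0$, of the best return of a policy following $\succ$ divided by $V$.

### 3.1 A blocking construction

We need only two kinds of Blue, each destroyed by a single shot:

- the *lethal* Blue $L(b)$ has $r=b$ and $\theta=1$;
- the *safe* Blue $S(b)$ has $r=(1-\beta)b$ and $\theta=0$.

We call these Blues *elementary*. Both are instances of Model 1 of GKMGJ with known type, and both have $G=b$. They differ in what they leave Red able to do afterwards, since firing at $S(b)$ keeps her alive for later arrivals.

**Lemma 2** *Let $b>0$ and $k\ge0$. If $k>0$, suppose that $L(b)\succ S(kb)$.*

*(i) Over problems with single arrivals of at most three elementary classes, the guarantee of $\succ$ is at most $1/(\beta k+1)$.*

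*(ii) Let $0<\bar k\le1$. Suppose also that, for arbitrarily large $g$, there is a $k'\in(0,\bar k]$ with $S(k'g)\succ L(g)$. Over problems with raids of elementary Blues, the guarantee of $\succ$ is at most $1/(\beta k+1/\bar k)$.*

*Proof.* Let $L(b)$ and, if $k>0$, $S(kb)$ arrive singly, each at rate $\mu$. Add a stream of *prizes* as follows.

- In (i) a prize is a single $L(g)$, and we put $c=1$. Take $g\ge\max(b,kb)$.
- In (ii) a prize is a raid containing $L(g)$ and $n$ copies of $S(k'g)$, and we put $c=\bar k+\beta^n$. Take $\bar kg\ge\max(b,kb)$.

Prizes arrive at the rate $p$ given by $pcg=(1-\beta)b/\beta$.

Every shot has $r_t\le gm_t$, so by (1) the return from any position is at most $g$. In (ii), a policy following $\succ$ cannot aim any of its first $n$ shots after the first prize at $L(g)$. Those shots have $r_t\le\bar kgm_t$, and all later ones contribute at most $\beta^ng$. In both cases, then, such a policy earns at most $cg$ from the first prize onwards.

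Suppose that an $L(b)$ is in the initial batch. Until a prize comes, Red can only hold fire or end the conflict by firing at $L(b)$. If she plans to do the latter at time $j\le\infty$ in the absence of a prize, her return is at most

$$\sum_{t=0}^{j}\beta^tpcg+\beta^jb=b/\beta .\tag{5}$$

The other arrivals are independent of the prizes and can only randomise $j$. Hence every policy following $\succ$ earns at most $b/\beta+e^{-\mu}g$.

An unrestricted Red can fire at $L(g)$ as soon as one appears. Before then she can fire at a newly arrived $S(kb)$ whenever there is one. Thus

$$V\ge\frac{(1-e^{-p})g+e^{-p}(1-e^{-\mu})(1-\beta)kb}{1-\beta e^{-p}}.\tag{6}$$

Let $\mu\to\infty$ and then $g\to\infty$. The right side tends to $b/(\beta c)+kb$, so the guarantee is at most $1/(\beta k+1/c)$. In (ii), finally let $n\to\infty$. ∎

### 3.2 Blues arrive in raids

The Gittins ranking has $L(1)\succ S(k)$ for every $k<1$. Lemma 2(i) therefore shows that Theorem 1 is sharp.

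The natural remedy is to promote safe Blues, but they can then be used to screen a valuable lethal one. To make this precise, define for an arbitrary ranking

$$\ell=\liminf_{g\to\infty}\ \inf\{k>0:S(kg)\succ L(g)\}\in[0,\infty].$$

If $0<k<\ell$, then $L(b)\succ S(kb)$ for all large $b$.

When $\ell\ge1$, Lemma 2(i) with $k\uparrow1$ bounds the guarantee by $1/(1+\beta)$. When $\ell<1$, every $\bar k\in(\ell,1)$ meets the condition of Lemma 2(ii). Let $\bar k\downarrow\ell$ and $k\uparrow\ell$, taking $k=0$ if $\ell=0$. The guarantee against raids is then at most

$$\frac{\ell}{1+\beta\ell^2}<\frac1{1+\beta}.\tag{7}$$

The strict inequality is equivalent to $(1-\ell)(1-\beta\ell)>0$. Combining these bounds with Theorem 1 gives our second result.

**Theorem 3** *Fix $\beta\in(0,1)$ in the model (i)–(iv).*

*(i) The guarantee of the Gittins ranking is exactly $1/(1+\beta)$. This remains true if only single arrivals of three elementary classes are allowed.*

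*(ii) No ranking has a guarantee above $1/(1+\beta)$ over problems with raids, even if all Blues are elementary.*

**Comments**

(a) For $\beta$ near one the no arrivals heuristic can lose almost half of the available return. Even so, it is a best arrival-blind ranking in the worst case.

(b) In the examples poor targets are plentiful and good ones are rare. They lie outside both of the favourable regimes of Fay and Glazebrook (1992).

(c) The theorem concerns deterministic rankings. It does not cover random rankings, or policies which may pass over the highest-ranked Blue and fire at another.

### 3.3 Blues arrive singly

The screen in Lemma 2(ii) has to arrive together with the prize. Single arrivals rule this out, which leaves room for improvement.

Let

$$\kappa_\beta=\frac{\sqrt{1+4\beta}-1}{2\beta},\qquad\text{so that}\qquad\kappa_\beta=\frac1{1+\beta\kappa_\beta}.$$

If $L(1)\succ S(\kappa_\beta)$, Lemma 2(i) bounds the guarantee by $\kappa_\beta$. Otherwise, let these two classes alone arrive, each at rate $\mu$. A Red who follows $\succ$ can fire at $L(1)$ only at epochs with no new safe Blue. She earns at most $\kappa_\beta+e^{-\mu}/(1-\beta)$, whereas $V\ge1-e^{-\mu}$. Letting $\mu\to\infty$ gives the bound $\kappa_\beta$ again.

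To approach this bound, put $\kappa=(\sqrt5-1)/2$ and define the *risk-weighted index*

$$I(x)=\frac{r(x)}{\kappa(1-\beta)+\beta\theta(x)}.\tag{8}$$

This is the one-step index of GKMGJ, their equation (14), with the charge for time multiplied by $\kappa$. Let $\mathrm{RW}(w)$ fire at a Blue of largest $I$ if that value exceeds $w$, and hold fire otherwise. We require the following.

**Assumption M** *$I(x')\le I(x)$ whenever $P(x,x')>0$.*

Part (i) of the next theorem has just been shown. Part (ii) is proved in the Appendix.

**Theorem 4** *Consider the model (i)–(iv) with single arrivals.*

*(i) No ranking has a guarantee above $\kappa_\beta$, even if all Blues are elementary.*

*(ii) Under Assumption M, $\mathrm{RW}(w)$ earns more than $w$ whenever $0<w<\kappa V$. The ranking by $I$ therefore has a guarantee of at least $\kappa$.*

*Hence, over problems with single arrivals which satisfy Assumption M, the best guarantee of any ranking lies in $[\kappa,\kappa_\beta]$ and tends to $(\sqrt5-1)/2$ as $\beta\to1$.*

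**Comments**

(a) Assumption M holds whenever $r$ cannot rise and $\theta$ cannot fall while a Blue remains present. It covers Model 1 of GKMGJ with known types, and so all elementary Blues. It also covers that model when Red is uncertain only about her kill probability, whose posterior mean cannot rise after a miss.

(b) For $\beta>\kappa$ we have $\kappa>1/(1+\beta)$. On this family the ranking by $I$ then has a strictly better guarantee than the Gittins ranking.

(c) Any such improvement has a price. A ranking which beats $1/(1+\beta)$ for single arrivals of elementary Blues must have $\ell<1$. By (7), its guarantee against raids is then strictly below that of the Gittins ranking. For $I$, the bound (7) tends to $1/\sqrt5$ as $\beta\to1$.

(d) We have not removed Assumption M. For single arrivals of general Blues, our results place the best guarantee between $1/(1+\beta)$ and $\kappa_\beta$.

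## 4 Modelling a Continuous Watch

In Section 4.2 of GKMGJ, a disengaged Red can respond to an arrival at once. Accordingly, suppose now that no Blues are present at time zero and that raids arrive at total rate $\Lambda>0$. Red may fire at any times which are at least one unit apart. Write $V_c$ for the optimal return and put

$$\alpha=-\ln\beta,\qquad\gamma=\frac{\alpha\beta}{1-\beta}.$$

Let $\sigma_c(w)$ be the expectation of $U$ for one raid, and let $w$ be the unique solution of

$$\alpha w=\Lambda\sigma_c(w).\tag{9}$$

When no index exceeds $w$, the policy $\mathrm{NA}(w)$ now waits for the next raid.

The argument for Theorem 1 needs little change. For a wait we have $\Lambda(w+\sigma_c)/(\Lambda+\alpha)=w$, and the inequality for a shot is as before. Hence $\mathrm{NA}(w)$ earns at least $\Phi(\emptyset)=w$.

For the upper bound use $\Psi=\Phi+\gamma w$. By (3), arrivals during a shot add at most $\Lambda\sigma_c=\alpha w$ to the expected value of $\Phi$. Since $\beta(\alpha+\gamma)=\gamma$, the return from a shot plus the expected discounted value of $\Psi$ after it is at most $\Psi(s)$. While Red holds fire, the drift of $e^{-\alpha t}\Psi$ is at most $e^{-\alpha t}(\Lambda\sigma_c-\alpha\Psi)\le0$. Therefore $V_c\le\Psi(\emptyset)=(1+\gamma)w$.

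For sharpness, take $k<1<g$. Let $L(1)$, $S(k)$ and $L(g)$ arrive singly at rates $\mu^2$, $\mu$ and $p=\alpha/g$ respectively. As $\mu\to\infty$, the first arrival is an $L(1)$ with probability tending to one. Thereafter a Red who follows the Gittins ranking can only wait for a prize for some time $s\le\infty$ and then fire at $L(1)$. This earns at most

$$\frac{pg}{p+\alpha}\{1-e^{-(p+\alpha)s}\}+e^{-(p+\alpha)s}\le1 .$$

An unrestricted Red can instead fire at unit intervals from time $\mu^{-1/2}$, aiming at $L(g)$ if one is present and at $S(k)$ otherwise. As $\mu\to\infty$ her return tends to

$$\frac{(1-\beta)k+\beta(1-e^{-p})g}{1-\beta e^{-p}}.\tag{10}$$

This tends to $k+\gamma$ as $g\to\infty$. Letting $k\uparrow1$ completes the proof of the following.

**Theorem 5** *Under continuous watch, with general Blues and raids, let $w$ solve (9). Then $\mathrm{NA}(w)$ earns at least $V_c/(1+\gamma)$. No larger fraction can be guaranteed by policies following the Gittins ranking, even for single arrivals of three elementary classes.*

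**Comments**

(a) The optimal disengagement level in Theorem 5 of GKMGJ is $V_c$. Combining that level with the no arrivals indices can be arbitrarily bad. In the last example remove $L(1)$, and take $k=1$ and $p=\varepsilon\alpha/g$. Then (10) tends to $1+\gamma\varepsilon$, so $V_c>1$ for suitably large $g$ and $\mu$. The policy $\mathrm{NA}(V_c)$ ignores every safe Blue and earns at most $\varepsilon$.

(b) Theorem 4(ii) carries over at the cost of a factor $\beta$. Postponing each shot of any policy to the next integer time is feasible and retains at least a fraction $\beta$ of its return. Thus, for single arrivals under Assumption M, the policies $\mathrm{RW}(w)$ operated at integer times have returns with supremum at least $\beta\kappa V_c$.

## 5 Numerical Illustration

Table 1 evaluates the constants. The numerical study of GKMGJ uses $\beta=0.95$.

| $\beta$ | Gittins, integer times: $1/(1+\beta)$ | Gittins, continuous watch: $1/(1+\gamma)$ | Bound for single arrivals: $\kappa_\beta$ |
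|---|---|---|---|
| 0.80 | 0.556 | 0.528 | 0.656 |
| 0.95 | 0.513 | 0.506 | 0.627 |
| 0.99 | 0.503 | 0.501 | 0.620 |

*Table 1: Worst-case fractions of the optimal return. The guarantee in Theorem 4(ii) is 0.618 for every $\beta$.*

Large losses appear well before the limits are reached. Take integer decision times and $\beta=0.95$. Let $L(100)$, $S(99)$ and $L(1000)$ arrive singly at rates $10$, $10$ and $0.005$.

By the calculation in (5), every policy following the Gittins ranking earns at most $100/0.95+1000e^{-10}<105.4$. The risk-weighted indices of the three classes are about $102$, $160$ and $1019$. The policy $\mathrm{RW}(110)$ therefore fires at safe Blues until a prize appears, and it earns at least the right side of (6), which exceeds $181$. Here the no arrivals heuristic loses more than 41% of the optimal return, however Red chooses to disengage.

## Appendix: Proof of Theorem 4(ii)

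Write $\varphi=1/\kappa=1+\kappa$, and note that $\kappa+\kappa^2=1$. Rescale the returns so that $w=1$. It suffices to show that **if $\mathrm{RW}(1)$ earns at most $1$, then every policy earns at most $\varphi$.**

We express returns as integrals over index levels, compare an arbitrary policy with $\mathrm{RW}(1)$ at each level, and then integrate.

### A.1 Returns as integrals

For any policy put $T=E\sum_tW_t$ and $h_t=\beta\theta_t/(1-\beta)$. For $v\ge0$, let $A_t(v)$ be the indicator that Red fires at time $t$ at a Blue with $I>v$. Define the firing and exposure rates

$$f_v=\frac1TE\sum_tW_tA_t(v),\qquad y_v=\frac1TE\sum_tW_th_tA_t(v),\qquad\bar y=\frac1TE\sum_tW_th_t .$$

Both $f_v$ and $y_v$ are non-increasing in $v$, with $f_v\le1$ and $y_v\le\bar y$. By (1), $(1-\beta)T(1+\bar y)=1$. By (8), $r_t=(1-\beta)(\kappa+h_t)\int_0^\infty A_t(v)\,dv$. The return of the policy is therefore

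$$\frac1{1+\bar y}\int_0^\infty(y_v+\kappa f_v)\,dv .\tag{11}$$

From now on, unstarred rates refer to $\mathrm{RW}(1)$ and starred rates to an arbitrary policy.

### A.2 Comparison at one level

Fix $v\ge1$ and omit it from the notation. The first inequality below is a conservation law of the kind studied by Bertsimas and Niño-Mora (1996). The second limits how far safe Blues can screen lethal ones. It is the step which needs single arrivals.

**Lemma 6** *We have $f<1$. Put $a=f/(1-f)$, $d=y/(1-f)$ and $u=a+d$. Then*

$$y^*+(1+u)f^*\le u,\tag{12}$$

$$y^*-\frac u2f^*\le Kd,\qquad\text{where }K=1+\frac{0.36\,u}{1+u}.\tag{13}$$

*Proof.* Call a state *high* if its index $I$ exceeds $v$. By Assumption M, a Blue who is not high never becomes so. Let $\lambda_c$ be the arrival rate of Blues with initial state $c$.

*Step 1: proof of (12).* Consider uninterrupted fire at one Blue from state $x$, and let $\tau$ be the number of shots until he ceases to be high. For $q\in[0,1]$ put

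$$\psi(x)=E\{(\beta q)^\tau;\ \tau<\infty\text{ and Red survives these shots}\}.$$

Thus $\psi(x)=\beta q\sum_{x'}P(x,x')\psi(x')$ at high states, and $\psi=1$ elsewhere. Since $\psi$ is continuous in $q$, the intermediate value theorem provides a $q\in(0,1]$ with

$$q=\exp\Big[-\sum_c\lambda_c\{1-\psi(c)\}\Big].$$

Fix this $q$. Let $Q(s)=\prod_{j\in s}\psi(x_j)$, so that $EQ(\mathcal B)=q$. Write $Q_t$ for the value of $Q$ at the decision epoch $t$.

Under any policy, the conditional expectation of $W_{t+1}Q_{t+1}$ is $W_tQ_t$ if $A_t=1$, and is $W_tQ_t\,q(1-m_t)$ if $A_t=0$. Telescoping, and then using $Q_t\le1$ and (1), we obtain

$$\begin{aligned}q&=E\sum_t(1-A_t)W_tQ_t(1-q+qm_t)\\&\le(1-q)T^*(1-f^*)+q\{1-(1-\beta)T^*(f^*+y^*)\}.\end{aligned}$$

Equivalently,

$$f^*+y^*\le\frac{1-q}{(1-\beta)q}\,(1-f^*).$$

Under $\mathrm{RW}(1)$ no high Blue is present when $A_t=0$. At those epochs $Q_t=1$, so equality holds for this policy. It follows that $f<1$ and $u=(1-q)/\{(1-\beta)q\}$, which proves (12). We also obtain

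$$q=\frac1{1+(1-\beta)u}\ge e^{-(1-\beta)u}\ge\beta^u.\tag{14}$$

*Step 2: a lower bound on the exposure of $\mathrm{RW}(1)$.* Sample in advance the outcomes of successive shots at each Blue. If his sequence contains a fatal shot fired while he is high, let $n$ be the number of shots at him which precede it. Otherwise put $n=\infty$. Define

$$\chi(x)=E_x\{\beta(\beta q)^n\},\qquad\Delta=\sum_c\lambda_c\chi(c).$$

At high states $\chi(x)=\beta\theta(x)+\beta q\sum_{x'}P(x,x')\chi(x')$, and elsewhere $\chi=0$. Let

$$N(s)=\sum_{j\in s}\chi(x_j)\prod_{i\in s,\,i\ne j}\psi(x_i).$$

Since $\chi\le1-\psi$, we have $0\le N\le1$. Also $N(s\cup s')=N(s)Q(s')+Q(s)N(s')$. The class counts in $\mathcal B$ are independent Poisson variables, and so

$$EN(\mathcal B)=\Delta q=\Delta\,EQ(\mathcal B).$$

For a shot at a high Blue $j$, the recursions for $\psi$ and $\chi$ give

$$\beta qE\{JN(s^+)\}=N(s)-\beta\theta(x_j)\prod_{i\ne j}\psi(x_i)\ge N(s)-\beta\theta(x_j).$$

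Under $\mathrm{RW}(1)$ we have $N_t=0$ whenever $A_t=0$. Hence, at every epoch,

$$E(W_{t+1}N_{t+1})\ge E(W_tN_t)-E(W_t\beta\theta_tA_t)+\Delta E(W_{t+1}Q_{t+1}).$$

Sum over $t$ and use $EN_0=\Delta EQ_0$. This gives

$$(1-\beta)Ty\ge\Delta\sum_{t\ge0}E(W_tQ_t)\ge\Delta T(1-f),$$

that is,

$$\Delta\le(1-\beta)d.\tag{15}$$

*Step 3: an elementary inequality.* For $0<z\le1$,

$$z-\frac u2(1-z)\le Kz^{1+u}.\tag{16}$$

This is trivial if $u=0$. If $u>0$, the left side divided by $z^{1+u}$ is largest at $z=(1+u)/(2+u)$. Its value there is $\frac12(1+\zeta)^{1/\zeta}$, where $\zeta=1/(1+u)$.

The function $(1+\zeta)^{1/\zeta}$ is convex on $(0,1]$, because its logarithm $\int_0^1(1+\xi\zeta)^{-1}d\xi$ is convex. It therefore lies below its chord $2+(e-2)(1-\zeta)$. Since $e-2<0.72$, (16) follows.

*Step 4: proof of (13).* For an arbitrary policy, $(1-\beta)T^*(y^*-uf^*/2)$ is the expectation of

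$$D=\sum_tW_tA_t\Big[\beta\,\mathbf 1\{\text{the shot at }t\text{ is fatal}\}-\frac u2(1-\beta)\Big].$$

We have $D\le0$ unless Red dies while firing at a high Blue. Suppose that she does so at time $t$, and that the Blue concerned, $j$, arrived at time $t_j$. She has then fired $n_j+1$ shots at him, all while he was high. They took place no later than the times $t-n_j,\ldots,t$ respectively, and $t-n_j\ge t_j$.

Discard the non-positive terms of $D$ which belong to other Blues, and put $z=\beta^{n_j+1}$. By (16) and (14),

$$D\le\beta^{t-n_j}\Big\{z-\frac u2(1-z)\Big\}\le K\beta^{t_j}z^{1+u}\le KW_{t_j}\,\beta(\beta q)^{n_j}.$$

So in all cases $D\le K\sum_jW_{t_j}\beta(\beta q)^{n_j}$, where the sum is over all arrivals. The batch at any epoch, together with its sampled outcomes, is independent of the value of $W$ at that epoch. Hence $ED\le KT^*\Delta$, and (15) gives (13). ∎

**Lemma 7** *With the notation of Lemma 6,*

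$$y^*+\kappa f^*\le(y+\kappa f)(1+\kappa a+\kappa^3d+\kappa^2ad).\tag{17}$$

*Proof.* Let $\omega=(u+2\kappa)/(2+3u)$, which lies in $(0,1)$. Adding $\omega$ times (12) to $1-\omega$ times (13) gives

$$y^*+\kappa f^*\le d+\kappa a-\frac{(3\kappa-1)au}{2+3u}+\frac{0.72(u+\kappa^2)ud}{(1+u)(2+3u)}.\tag{18}$$

Now $y+\kappa f=(d+\kappa a)/(1+a)$. Using $\kappa^2-\kappa^4=\kappa^3$ and $d+\kappa a\ge\kappa u$, we find that the right side of (17) is at least

$$d+\kappa a+\frac{\kappa^3(d^2-au+adu)}{1+a}.\tag{19}$$

Subtract the right side of (18) from (19) and multiply by $(1+a)(1+u)(2+3u)$. The result is

$$\kappa^3(d^2-au+adu)(2+5u+3u^2)+(3\kappa-1)au(1+a)(1+u)-0.72(u+\kappa^2)ud(1+a).$$

Group the terms by degree, recalling that $u=a+d$. The expression equals $P_0+uP_1+u^2P_2+3\kappa^3adu^3$, where

$$\begin{aligned}
P_0&=\kappa^2a^2+0.28\kappa^2ad+(2\kappa^3-0.72\kappa^2)d^2,\\
P_1&=(3-4\kappa)a^2+(2-3\kappa-0.72-0.72\kappa^2)ad+(5\kappa^3-0.72)d^2,\\
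P_2&=(2-3\kappa)a^2+(2\kappa^3-0.72)ad+3\kappa^3d^2 .
\end{aligned}$$

The coefficients of $P_0$ are positive. For $a,d\ge0$,

$$P_1\ge0.52a^2-0.85ad+0.46d^2,\qquad P_2\ge0.14a^2-0.25ad+0.70d^2 .$$

Both forms on the right have negative discriminant and so are non-negative. This proves (17). ∎

### A.3 Integration over levels

For $\mathrm{RW}(1)$ we have $\bar y=y_1$, and $(f_v,y_v)=(f_1,y_1)$ for $v\le1$. By (11), the hypothesis that it earns at most $1$ reads

$$\kappa f_1+\int_1^\infty(y_v+\kappa f_v)\,dv\le1.\tag{20}$$

Put

$$F=f_\varphi,\qquad Y=y_\varphi,\qquad M=\kappa\int_1^\varphi(f_v+y_v)\,dv,\qquad Z=\int_\varphi^\infty(y_v+\kappa f_v)\,dv .$$

The interval $[1,\varphi]$ has length $\kappa$, and on it $f_v\ge F$ and $y_v\ge Y$. Thus (20) implies

$$M+Z+\kappa F+\kappa^3Y\le1.\tag{21}$$

Since $M\ge\kappa^2(F+Y)$, we also have $Z\le1-F-\kappa Y$.

We claim that

$$\int_\varphi^\infty(y_v^*+\kappa f_v^*)\,dv\le1-M.\tag{22}$$

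If $Z=0$, the integral vanishes by (17), and (21) gives the claim. If $Z>0$, then for $v\ge\varphi$ we have $1-f_v-\kappa y_v\ge Z>0$. At such levels $\kappa d<1$, and

$$\kappa a+\kappa^3d+\kappa^2ad\le\frac{\kappa a+\kappa^3d}{1-\kappa d}=\frac{\kappa f_v+\kappa^3y_v}{1-f_v-\kappa y_v}\le\frac{\kappa F+\kappa^3Y}{Z}.$$

By (17), the integral in (22) is then at most $Z+\kappa F+\kappa^3Y$. The claim again follows from (21).

For $1\le v\le\varphi$, inequality (12) gives

$$f_v^*\le\frac u{1+u}=\frac{f_v+y_v}{1+y_v}\le f_v+y_v .$$

For $v<1$ use $f_v^*\le1$, and throughout use $y_v^*\le\bar y^*$. Then

$$\int_0^\varphi(y_v^*+\kappa f_v^*)\,dv\le\varphi\bar y^*+\kappa+M .$$

Adding (22), the integral over $[0,\infty)$ is at most $\varphi\bar y^*+\kappa+1=\varphi(1+\bar y^*)$. By (11), the arbitrary policy earns at most $\varphi$. ∎
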